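\documentclass{article}
\usepackage{amsmath,amssymb}
\title{A sharp sample threshold for detecting a missing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Sph{S^{d-1}}
\def\ii{\mathrm{i}}
\def\one{\mathbf{1}}
\def\qed{\hfill$\square$\bigskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
Consider a random vector in $\RR^d$ whose coordinates are independent copies of a symmetric variable with variance one, exponential tails and Fisher information $J$. How many samples does it take to tell this vector from its projection onto an unknown random hyperplane? For smooth densities we show that there is a sharp threshold at $d/(1+(J-1)^2)$ samples, and we compute the limiting total variation distance below it. Above the threshold, one spectral test separates the identity from every singular covariance matrix. In particular the Gaussian law, for which this problem was studied by Eldan, is the only law in the class that requires $(1-o(1))d$ samples.
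\end{abstract}

\section{Introduction}
A distribution in $\RR^d$ that lies in a hyperplane reveals this after $d$ samples, since they are linearly dependent. Fewer samples always lie in a hyperplane, so any evidence they carry must be statistical.

Eldan \cite{E} showed that for Gaussian vectors such evidence is scarce. Let $E$ be the span of the first two coordinate vectors, let $B_d$ be the Euclidean unit ball, and for a covariance matrix $A$ let $C_E(A)$ be the covariance matrix of the uniform measure on $A^{1/2}B_d\cap E$. This matrix describes the partial correlation of the first two coordinates. It has rank two for $A=I$, and almost surely rank one for $A=I-\theta\theta^T$ with $\theta$ uniform on $\Sph$. Eldan proved that fewer than $d/3$ Gaussian samples cannot reliably separate these two cases, and deduced a lower bound for inverse covariance estimation. His proof uses rotation invariance to reduce the problem to two Wishart laws, with $d$ and $d-1$ degrees of freedom.

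In this note we ask what happens to the same pair of hypotheses when the coordinates are independent but not Gaussian. The Gram matrix is then no longer a sufficient statistic. It turns out that the missing dimension becomes visible earlier, at a point determined by the Fisher information of one coordinate.

We need some notation. Throughout, $\xi$ is a symmetric random variable with a fixed, known law, such that $\EE\xi^2=1$ and $\EE e^{c|\xi|}<\infty$ for some $c>0$. Its Fisher information is $J=\int (f')^2/f$ if it has an absolutely continuous density $f$, and $J=\infty$ otherwise. Recall that $J\ge1$, with equality only in the Gaussian case. Set
$$
\alpha_*=\frac{1}{1+(J-1)^2}.
$$
We call $\xi$ \emph{regular} if $f=e^{-V}$, where $V:\RR\to\RR$ is smooth and each of its derivatives of order at least two is bounded. In that case we put
$$
g(x)=\frac{\frac12f''(x)+(xf(x))'}{f(x)} .
$$
Let $X=(X_{ji})$ be a $d\times n$ matrix of independent copies of $\xi$. Its columns $X_1,\dots,X_n$ are the samples. Let $\theta$ be uniform on $\Sph$ and independent of $X$. Denote by $P$ the law of $X$, by $Q$ the law of $(I-\theta\theta^T)X$, and by $\Phi$ the standard normal distribution function. All limits are taken as $d\to\infty$.

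\begin{theorem}\label{tv}
Suppose that $\xi$ is regular and $n/d\to\alpha>0$. Let $\lambda=\alpha/\alpha_*$. If $\lambda<1$, then
$$
d_{TV}(P,Q)\to2\Phi(\sigma/2)-1,\qquad
\sigma^2=\alpha\,\EE g(\xi)^2-\frac\lambda2-\frac12\log(1-\lambda).
$$
If $\lambda\ge1$, then $d_{TV}(P,Q)\to1$.
\end{theorem}

The second theorem needs no regularity, and shows that no singular matrix has a higher threshold than a random projection.

\begin{theorem}\label{test}
Suppose that $n/d\to\alpha>\alpha_*$. There are functions $F:\RR^{d\times n}\to\{0,1\}$ such that
$$
\PP(F(X)=0)\to1\quad\mbox{and}\quad\inf_A\PP\big(F(A^{1/2}X)=1\big)\to1,
$$
where the infimum is over all singular positive semi-definite matrices $A$.
\end{theorem}

Thus, for regular $\xi$, the hypothesis $A=I$ can be tested against $\rank C_E(A)<2$ with vanishing error when $\alpha>\alpha_*$, and cannot when $\alpha<\alpha_*$. The saving over the Gaussian case may be large. For example, let $\xi$ be a binary trait measured with noise, $\xi=\pm\sqrt{1-\delta^2}+\delta N$, with a fair random sign and an independent standard Gaussian $N$. This variable is regular, and $\alpha_*\sim\delta^4$ as $\delta\to0$.

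Here is an informal explanation of the threshold. Put $\beta=J-1$ and $r(x)=x-V'(x)$. The variable $r(\xi)$ has variance $\beta$ and is uncorrelated with $\xi$. The projected samples are $Y=X-\theta t^T$ with $t=X^T\theta$, and applying $r$ to each entry gives $r(Y)\approx r(X)+\beta\theta t^T$. So the component that was deleted from $Y$ reappears in $r(Y)$ as a rank one perturbation. Such a perturbation moves the top singular value once $\beta^2n>d$. However, we also know that $\theta$ is orthogonal to all the samples, which leaves only $d-n$ dimensions to search. The condition becomes $\beta^2n>d-n$, that is, $n>\alpha_*d$. To prove that nothing does better, we compute the second moment of a truncated likelihood ratio by Fourier inversion, and then exhibit statistics that account for all of it.

It is instructive to compare these results with work on spiked random matrices. For Gaussian $\xi$, Theorem \ref{tv} gives $\sigma^2=-\frac12\log(1-\alpha)$. This case also follows from the likelihood ratio in \cite{E} and the classical central limit theorem for Wishart determinants; see \cite{OMH,PWBM} for Gaussian spiked covariance models in general. The role of the score function and of the Fisher information was discovered in models whose entries are independent given the spike \cite{LKZ,PWBM}, and a log-normal limit for non-Gaussian spiked Wigner matrices is proved in \cite{CLL}. The closest work we know of is by Jung, Chung and Lee \cite{JCL}. For non-Gaussian samples with a positive covariance spike, they show that an entrywise transformation improves principal component analysis. Our test combines their idea with the constraint that $\theta$ is orthogonal to the samples. We are not aware of an earlier lower bound for a non-Gaussian version of our problem, in which the law given $\theta$ is singular with respect to $P$. The last step of the proof of Theorem \ref{tv} is a form of the small subgraph conditioning method \cite{Ja}, with signed cycles as in \cite{BM}.

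\section{Proof of Theorem \ref{tv}}
The letters $C,c$ denote positive constants independent of $d$. The distance $d_{TV}(P,Q)$ is non-decreasing in $n$, and $\sigma\to\infty$ as $\lambda\uparrow1$. We may therefore assume $\lambda=\alpha(1+\beta^2)<1$, and in particular $\alpha<1$. Integration by parts gives
\begin{equation}\label{ibp}
\EE r(\xi)=\EE\xi r(\xi)=0,\qquad\EE r(\xi)^2=-\EE r'(\xi)=\beta,
\end{equation}
and, for smooth $\phi$ whose derivatives grow at most polynomially,
\begin{equation}\label{gphi}
\EE g(\xi)\phi(\xi)=\EE\big[\tfrac12\phi''(\xi)-\xi\phi'(\xi)\big].
\end{equation}
In particular $\EE g(\xi)=0$, and $g\ne0$ because $\EE\xi^2g(\xi)=-1$. Note also that $g=\frac12(r^2+r'+1-x^2)$.

\medskip\noindent\emph{Truncation.}
Fix $\kappa\in(1,2)$ with $\kappa^3\lambda<1$, and define
\begin{align*}
\Theta&=\Big\{\theta\in\Sph:\ \max_j|\theta_j|\le d^{-2/5},\ \sum_j\theta_j^4\le4/d\Big\},\\
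\mathcal T&=\Big\{t\in\RR^n:\ \max_i|t_i|\le\log^2d,\ |t|^2\le\kappa n,\ \sum_it_i^4\le4n\Big\}.
\end{align*}
Let $\mathcal G$ be the event that $\theta\in\Theta$ and $X^T\theta\in\mathcal T$. Then
\begin{equation}\label{good}
\PP(\mathcal G^c)=O(d^{-p})\quad\mbox{for every }p.
\end{equation}
Indeed, $\theta$ is a normalized Gaussian vector. Given $\theta\in\Theta$, the variables $\langle X_i,\theta\rangle$ are independent, with variance one, fourth moment $3+O(1/d)$ and, by Bernstein's inequality, uniformly exponential tails. The maxima are handled by a union bound, and the sums by Markov's inequality for their high central moments. Let $\tilde Q$ be the measure $\PP(\{(I-\theta\theta^T)X\in\cdot\,\}\cap\mathcal G)$. Our first goal is to show that
\begin{equation}\label{second}
\tilde Q\mbox{ has a density }L\mbox{ with respect to }P,\quad\mbox{and}\quad\limsup\EE_PL^2\le e^{\sigma^2}.
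\end{equation}

\medskip\noindent\emph{One coordinate.}
For $z=(a,w)$ and $z'=(a',w')$ in $\RR^2$, with $a,a'$ small, define
$$
k_z(x)=e^{(a+\ii w)x+(a^2+w^2)/2}\,\frac{f(x+a)}{f(x)},\qquad
\Psi(z,z')=\EE\,k_z(\xi)k_{z'}(\xi),
$$
and write $h_a=k_{(a,0)}$. By regularity, the derivatives of order $m$ of $k_z(x)$ at small $z$ are bounded by $C_m(1+|x|)^me^{C|a||x|}$. Hence $\Psi$ is smooth near the origin. It is even, since $k_{-z}(-x)=k_z(x)$. The terms of degrees one and two in the Taylor expansion of $k_z$ are
$$
k^{(1)}_z=ar+\ii wx,\qquad k^{(2)}_z=\tfrac12\big((ar+\ii wx)^2+a^2r'+w^2\big),
$$
and both have mean zero at $x=\xi$, by (\ref{ibp}). It follows that
\begin{equation}\label{taylor}
\log\Psi(z,z')=\beta aa'-ww'+\sum_{p=0}^4q_p(z,z')+o(|z|^4+|z'|^4),
\end{equation}
where $q_p$ is a polynomial, homogeneous of degree $p$ in $z$ and $4-p$ in $z'$, and
$$
q_2(z,z')=\EE\,k^{(2)}_z(\xi)k^{(2)}_{z'}(\xi)-\tfrac12(\beta aa'-ww')^2 .
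$$
Let $\bar q_p$ be the mean of $q_p$ under the standard Gaussian measure on $\RR^4$. Then
\begin{equation}\label{qbar}
\bar q_2=\EE g(\xi)^2-\tfrac12(1+\beta^2),\qquad\bar q_p=0\quad\mbox{for }p\ne2 .
\end{equation}
The first identity holds because the Gaussian mean of $k^{(2)}_z$ over $z$ is $g$. The polynomials $q_1,q_3$ are odd in $z$. Finally, a change of variables gives $\Psi(z,0)=e^{-(a+\ii w)^2/2}\,\EE e^{(a+\ii w)\xi}$. Thus $q_4$ is a multiple of $(a+\ii w)^4$, whose mean vanishes by rotation invariance, and the same applies to $q_0$.

We also need the following bound. For small $a,a'$, the characteristic function $\chi$ of the probability density proportional to $h_ah_{a'}f$ satisfies
\begin{equation}\label{chi}
|\chi(w)|\le(1+cw^2)^{-1}\quad\mbox{for all }w\in\RR .
\end{equation}
Indeed, these densities are uniformly bounded below on $[-1,1]$, which gives $|\chi(w)|\le1-c\min(w^2,1)$. Their second derivatives are bounded in $L^1$, which gives $|\chi(w)|\le C/w^2$. The two estimates imply (\ref{chi}), and (\ref{chi}) in turn shows that the densities are uniformly bounded.

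\medskip\noindent\emph{One sample.}
Let $\theta,\theta'\in\Theta$ have inner product $\rho\in(-1,1)$, and let $|u|,|u'|\le\log^2d$. Consider the product measure on $\RR^d$ with density
$$
\prod_jh_{u\theta_j}(y_j)\,h_{u'\theta'_j}(y_j)\,f(y_j).
$$
By (\ref{taylor}) its total mass is $e^{\beta\rho uu'+o(1)}$. By (\ref{chi}), its image under the map $y\mapsto(\langle y,\theta\rangle,\langle y,\theta'\rangle)$ has an integrable Fourier transform, and hence a continuous density $\varphi$. Set $K(u,u')=2\pi\varphi(0,0)$.

Rudelson and Vershynin \cite{RV} proved that if a random vector has independent coordinates with densities bounded by $M$, then its orthogonal projection onto any $k$-dimensional subspace has density at most $(CM)^k$. With $k=2$ this gives
\begin{equation}\label{crude}
K(u,u')\le2\pi\sup\varphi\le C(1-\rho^2)^{-1/2}e^{\beta\rho uu'} .
\end{equation}

Next, fix $\eta>0$. We claim that, uniformly over $|\rho|\le1-\eta$,
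\begin{equation}\label{fine}
K(u,u')=(1-\rho^2)^{-1/2}e^{\beta\rho uu'}\big(1+\delta(u,u')\big),
\end{equation}
where
\begin{equation}\label{delta}
\delta(u,u')=\sum_{p=0}^4m_p\int q_p\big((u,\omega),(u',\omega')\big)\,d\mu_\rho(\omega,\omega')+o(1)\,\frac{1+u^4+u'^4}{d}.
\end{equation}
Here $m_p=\sum_j\theta_j^p(\theta'_j)^{4-p}$, so that $|m_p|\le4/d$, and $\mu_\rho$ is the Gaussian probability measure with density $\frac{\sqrt{1-\rho^2}}{2\pi}e^{-(\omega^2+\omega'^2)/2-\rho\omega\omega'}$.

To prove the claim, write $z=(u,\omega)$ and $z'=(u',\omega')$. Fourier inversion gives
$$
K(u,u')=\frac1{2\pi}\int_{\RR^2}e^{-(\omega^2+\omega'^2)/2}\prod_j\Psi(\theta_jz,\theta'_jz')\,d\omega\,d\omega'.
$$
On the disc $\omega^2+\omega'^2\le d^{1/5}$, all arguments of $\Psi$ tend to zero uniformly, and so does $(|z|^4+|z'|^4)/d$. There (\ref{taylor}) yields
$$
\prod_j\Psi(\theta_jz,\theta'_jz')=e^{\beta\rho uu'-\rho\omega\omega'}\Big(1+\sum_pm_pq_p(z,z')+o(1)\frac{|z|^4+|z'|^4}d\Big).
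$$
Integrating over the disc produces (\ref{fine}) and (\ref{delta}), since the Gaussian tails are negligible. Outside the disc, put $v=\omega\theta+\omega'\theta'$. Then $|v|^2\ge\eta(\omega^2+\omega'^2)$, and for large $d$ we have $v_j^2\le|v|^2/11$ for every $j$. By (\ref{chi}) and the concavity of $\log(1+cx)$, the modulus of the integrand is at most
$$
Ce^{\beta\rho uu'}\prod_j(1+cv_j^2)^{-1}\le Ce^{\beta\rho uu'}\big(1+c|v|^2/11\big)^{-11}.
$$
This region therefore contributes $O(d^{-2})e^{\beta\rho uu'}$, and the claim follows.

\medskip\noindent\emph{The second moment.}
Decompose a sample as $y+u\theta$ with $y\in\theta^\perp$. Given $\theta$, the density of $(y,u)$ on $\theta^\perp\times\RR$ is
\begin{equation}\label{factor}
\prod_jf(y_j+u\theta_j)=e^{-u^2/2}\prod_jh_{u\theta_j}(y_j)f(y_j).
\end{equation}
In this step, let $\theta,\theta'$ be uniform on $\Sph$ and let $t,t'$ be \emph{standard Gaussian} vectors in $\RR^n$, all independent. For $y\in\RR^{d\times n}$ with columns $y_i$, define
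$$
L_\epsilon(y)=\EE\Big[\one_{\theta\in\Theta,\,t\in\mathcal T}\prod_{i=1}^n\Big(\frac{\sqrt{2\pi}}{2\epsilon}\one_{|\langle y_i,\theta\rangle|<\epsilon}\prod_jh_{t_i\theta_j}(y_{ji})\Big)\Big].
$$
Fix a large $d$ and let $\epsilon\to0$. By (\ref{factor}), $\int\phi L_\epsilon\,dP\to\int\phi\,d\tilde Q$ for every continuous $\phi$ of compact support. The density of $\rho=\langle\theta,\theta'\rangle$ is at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$, so $(1-\rho^2)^{-n/2}$ is integrable. By Fubini's theorem, (\ref{crude}) and dominated convergence,
$$
\EE_PL_\epsilon^2\to\EE\,\Xi,\qquad\Xi=\one_{\theta,\theta'\in\Theta}\,\one_{t,t'\in\mathcal T}\prod_{i=1}^nK(t_i,t_i').
$$
Hence $|\int\phi\,d\tilde Q|^2\le\EE\,\Xi\cdot\EE_P\phi^2$ for all such $\phi$. So $L$ exists and $\EE_PL^2\le\EE\,\Xi$.

We now let $d\to\infty$. By (\ref{crude}) and the bound $|\langle t,t'\rangle|\le2n$ on $\mathcal T\times\mathcal T$, the event $|\rho|>1-\eta$ contributes at most $C^d(2\eta)^{(d-n-3)/2}$ to $\EE\,\Xi$, with $C$ independent of $\eta$. Since $\alpha<1$, we can fix $\eta$ so that this tends to zero. On the rest of the support of $\Xi$, an event whose probability tends to one,
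$$
\Xi=(1-\rho^2)^{-n/2}e^{\beta\rho\langle t,t'\rangle}\prod_i(1+\delta_i),\qquad\delta_i=\delta(t_i,t_i').
$$
By (\ref{delta}) and the definition of $\mathcal T$, we have $\sum_i|\delta_i|\le C$ and $\max_i|\delta_i|\to0$. Moreover $\rho\to0$ and $dm_2\to1$ in probability, so (\ref{qbar}) and the law of large numbers give $\sum_i\delta_i\to\alpha\bar q_2$ in probability. The pair $(\sqrt d\rho,\langle t,t'\rangle/\sqrt n)$ converges in law to a standard Gaussian pair $(N_1,N_2)$. Therefore $\Xi\,\one_{|\rho|\le1-\eta}$ converges in law to
$$
\exp\big(\tfrac12\alpha N_1^2+\beta\sqrt\alpha\,N_1N_2+\alpha\bar q_2\big),
$$
whose mean is $(1-\lambda)^{-1/2}e^{\alpha\bar q_2}=e^{\sigma^2}$. To check uniform integrability, integrate over $t'$ first, and use $|t|^2\le\kappa n$ and $e^{\rho^2}\le(1-\rho^2)^{-1}$:
\begin{align*}
\EE\big[\Xi^\kappa\one_{|\rho|\le1-\eta}\big]&\le C\,\EE\big[(1-\rho^2)^{-\kappa n/2}e^{\kappa^3\beta^2\rho^2n/2}\big]\\
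&\le C\,\EE(1-\rho^2)^{-\kappa^3(1+\beta^2)n/2}.
\end{align*}
This is bounded because $\kappa^3\lambda<1$. We have proved (\ref{second}).

\medskip\noindent\emph{The limit law of $L$.}
Regard the entries of $y\in\RR^{d\times n}$ as the edges of the complete bipartite graph between the $d$ coordinates and the $n$ samples. Fix $\ell\ge2$. A \emph{piece} is either a single edge or a cycle of length $2k$ with $2\le k\le\ell$. For a piece $\gamma$ define
$$
\pi_\gamma(y)=\begin{cases}
d^{-1}g(y_{ji}),&\gamma\mbox{ is the edge }(j,i),\\
d^{-k}\prod_i\big(r(y_{ji})r(y_{j'i})-y_{ji}y_{j'i}\big),&\gamma\mbox{ is a cycle of length }2k.
\end{cases}
$$
The product runs over the samples $i$ on the cycle, and $j,j'$ denote the two neighbors of $i$. By (\ref{ibp}), a cycle has $\EE_P\pi_\gamma^2=d^{-2k}(1+\beta^2)^k$. There are $(1+o(1))(nd)^k/(2k)$ cycles of length $2k$, so
$$
\sum_\gamma\EE_P\pi_\gamma^2\to\sigma_\ell^2:=\alpha\,\EE g(\xi)^2+\sum_{k=2}^\ell\frac{\lambda^k}{2k}.
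$$
Note that $\sigma_\ell\uparrow\sigma$. Let $H_m$ be the sum of $\pi_{\gamma_1}\cdots\pi_{\gamma_m}$ over all ordered $m$-tuples of vertex-disjoint pieces, with $H_0=1$.

We first find the joint moments of the $H_m$ under $P$. Expand a product of these sums. Each $\pi_\gamma$ has mean zero in each of its variables, so a term vanishes unless every edge that occurs in it lies in at least two pieces. A piece with $v$ vertices carries the factor $d^{-v/2}$. Hence the terms in which some vertex lies in three or more pieces contribute $o(1)$ in total. In the remaining terms, two pieces that share a vertex share all their edges at that vertex, and so coincide, being connected. The moment is thus asymptotic to a sum over pairings of the pieces in which no pair lies within one factor $H_m$, each pair contributing $\sigma_\ell^2$. By the diagram formula, this is the corresponding joint moment of the variables $\sigma_\ell^m\mathrm{He}_m(N)$, where $N$ is standard Gaussian and $\mathrm{He}_m$ is the monic Hermite polynomial. Consequently, under $P$,
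\begin{equation}\label{null}
H_1\to\sigma_\ell N\mbox{ in law},\qquad H_m-\sigma_\ell^m\mathrm{He}_m(H_1/\sigma_\ell)\to0\mbox{ in }L^2 .
\end{equation}

Next we find the means under $Q$. Fix $\theta$, let $x$ be a single sample, and put $u=\langle x,\theta\rangle$ and $y=x-u\theta$. We have $\EE[u\,|\,x_j]=\theta_jx_j$ and $\EE[u^2|\,x_j]=1+\theta_j^2(x_j^2-1)$. Taylor's formula and (\ref{gphi}) give
\begin{equation}\label{edge}
\EE g(y_j)=\theta_j^2\,\EE g(\xi)^2+O(|\theta_j|^3).
\end{equation}
For $j\ne j'$, expand $r(y_j)r(y_{j'})$ to second order in $\theta_ju$ and $\theta_{j'}u$. The terms of orders zero and one have mean zero, by (\ref{ibp}). In the terms of order two we may replace $u$ by $u-\theta_jx_j-\theta_{j'}x_{j'}$, which is independent of $(x_j,x_{j'})$, at the cost of a cubic error. Only the mixed term then survives, and it contributes $\beta^2\theta_j\theta_{j'}$ up to the same error. Since $\EE y_jy_{j'}=-\theta_j\theta_{j'}$, we obtain
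\begin{equation}\label{wedge}
\EE\big[r(y_j)r(y_{j'})-y_jy_{j'}\big]=(1+\beta^2)\theta_j\theta_{j'}+O(|\theta_j|^3+|\theta_{j'}|^3).
\end{equation}
The samples are independent given $\theta$. For disjoint pieces, the conditional mean of $\pi_{\gamma_1}\cdots\pi_{\gamma_m}$ is therefore a power of $d$ times a product of expressions (\ref{edge}) and (\ref{wedge}), one for each sample involved. If $p$ samples are involved, then so are $p$ coordinates, and the main term contains $\theta_j^2$ once for each of them. This product of squares has mean $(1+o(1))d^{-p}$, while the errors have mean $O(d^{-p-1/2})$. It follows that $\EE_Q\prod_s\pi_{\gamma_s}=(1+o(1))\prod_s\EE_P\pi_{\gamma_s}^2$, and summing gives $\EE_QH_m\to\sigma_\ell^{2m}$. The quantity $\EE_QH_m^2$ grows at most polynomially in $d$, so (\ref{good}) and the Cauchy--Schwarz inequality show that
$$
\EE_P[LH_m]=\int H_m\,d\tilde Q\to\sigma_\ell^{2m}.
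$$

Finally, let $S_\ell=\sum_{m=0}^\ell H_m/m!$. We have shown that both $\EE_PS_\ell^2$ and $\EE_P[LS_\ell]$ tend to $\sum_{m\le\ell}\sigma_\ell^{2m}/m!$. By (\ref{second}),
$$
\limsup_{d\to\infty}\EE_P(L-S_\ell)^2\le e^{\sigma^2}-\sum_{m=0}^\ell\frac{\sigma_\ell^{2m}}{m!},
$$
and the right-hand side tends to zero as $\ell\to\infty$. By (\ref{null}), $S_\ell$ converges in law to $\sum_{m\le\ell}\sigma_\ell^m\mathrm{He}_m(N)/m!$, which tends to $e^{\sigma N-\sigma^2/2}$ in $L^2$ as $\ell\to\infty$. Hence $L\to e^{\sigma N-\sigma^2/2}$ in law under $P$. As $L$ is bounded in $L^2(P)$,
$$
d_{TV}(P,Q)=\tfrac12\EE_P|L-1|+o(1)\to\tfrac12\EE\big|e^{\sigma N-\sigma^2/2}-1\big|=2\Phi(\sigma/2)-1,
$$
as required. \qed

\section{Proof of Theorem \ref{test}}
If $\xi$ is Gaussian, then eventually $n>d$, and the rank of the data decides the question. Otherwise $\alpha_*<1$, and by discarding samples we may assume $\alpha<1$. Fix $b>0$ with
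$$
b^2<J-1\quad\mbox{and}\quad b^4\alpha>1-\alpha .
$$

We begin by choosing a smooth substitute for $r$. For every law, $J$ is the supremum of $(\EE\phi'(\xi))^2/\EE\phi(\xi)^2$ over smooth $\phi$ of compact support with $\EE\phi(\xi)^2>0$ (see \cite[Section 4.4]{H}). Choose $\phi$ with $(\EE\phi'(\xi))^2>(1+b^2)\EE\phi(\xi)^2$. This inequality persists when $\phi$ is replaced by its odd part, so we take $\phi$ odd. Write $\phi(x)=ax+\psi(x)$ with $\EE\xi\psi(\xi)=0$. By the Cauchy--Schwarz inequality,
$$
|a+\EE\psi'(\xi)|>\sqrt{(1+b^2)(a^2+\EE\psi(\xi)^2)}\ge|a|+b\sqrt{\EE\psi(\xi)^2}.
$$
After rescaling, $\psi$ is an odd function with bounded first and second derivatives such that, for some $s\in[0,1)$,
$$
\EE\xi\psi(\xi)=0,\qquad\EE\psi'(\xi)=-b,\qquad\EE\psi(\xi)^2=s^2 .
$$
Define
$$
\Lambda_0=s^2(\sqrt\alpha+\sqrt{1-\alpha})^2,\qquad
\Lambda_1=\Lambda_0+\Big(b\sqrt\alpha-\frac{s^2\sqrt{1-\alpha}}b\Big)^2>\Lambda_0 .
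$$

\medskip\noindent\emph{The test.}
Write $T=A^{1/2}$ and $Y=TX$. We apply $\psi$ to matrices entrywise, and $\|\cdot\|$ denotes the operator norm. For $d\times n$ matrices $U,W$, let $\Lambda(U,W)$ be the largest eigenvalue of $(WW^T-\tau^2UU^T)/d$, where the constant $\tau$ is chosen below. For an orthogonal projection $D$, let
$$
u(D)=\frac1{n(n-1)}\sum_{i\ne k}\big\langle(Y_iY_i^T-I)D,\ (Y_kY_k^T-I)D\big\rangle_{HS}.
$$
We set $F(Y)=0$ if
\begin{equation}\label{pre}
\|Y\|\le3\sqrt d,\qquad u(I)\le\log d,\qquad\max_ju(e_je_j^T)\le d^{-1/5},
\end{equation}
and in addition $\Lambda(Y,\psi(Y))\le\frac12(\Lambda_0+\Lambda_1)$. Otherwise we set $F(Y)=1$.

It suffices to analyze $F$ for $A=I$ and along an arbitrary sequence of singular matrices, and we may pass to subsequences. The bounds on random quantities below hold with probability tending to one. By the standard estimate for matrices with i.i.d.\ centered entries of finite fourth moment \cite{YBK}, both $\|X\|$ and $\|\psi(X)\|$ are at most $2\sqrt d$.

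\medskip\noindent\emph{Reduction to matrices near the identity.}
If $\|T\|\ge4/\sqrt\alpha$ and $v$ is a top unit eigenvector of $T$, then $\|Y\|\ge\|T\|\,|X^Tv|>3\sqrt d$. So assume $\|T\|\le4/\sqrt\alpha$. Since $\Var(X_1^TMX_1)\le C\|M\|_{HS}^2$ for every matrix $M$, the covariance operator of $(Y_1Y_1^T-I)D$ has bounded norm. It acts on a space of dimension $d\rank D$, so the variance formula for $U$-statistics gives
$$
\EE u(D)=\|(A-I)D\|_{HS}^2,\qquad\Var u(D)\le\frac Cd\big(\EE u(D)+\rank D\big).
$$
For polynomials of bounded degree in independent copies of $\xi$, the $L^4$ norm is at most a constant times the $L^2$ norm (see \cite[Section 3]{MOO}). For $A=I$ we thus have $\EE u(e_je_j^T)^4\le Cd^{-2}$, and (\ref{pre}) holds by Markov's inequality and a union bound.

On the other hand, Chebyshev's inequality shows that (\ref{pre}) fails if $\|A-I\|_{HS}^2\ge2\log d$, or if $|(A-I)e_j|^2\ge2d^{-1/5}$ for some $j$. Put $B=T-I$. Since $B^2\preceq(A-I)^2$, we are left with the case
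\begin{equation}\label{near}
\|B\|_{HS}^2\le2\log d,\qquad\sum_j|Be_j|^4\le4d^{-1/5}\log d\to0 .
\end{equation}

\medskip\noindent\emph{Linearization.}
Let $W=\psi(X)-bBX$. By Taylor's formula, $\psi(Y)=W+Z+Z'$, where
$$
Z_{ji}=(\psi'(X_{ji})+b)(BX)_{ji},\qquad|Z'_{ji}|\le C(BX)_{ji}^2 .
$$
By (\ref{near}), $\EE\|Z'\|_{HS}^2\le Cn\sum_j|Be_j|^4=o(d)$. The columns $Z_i$ of $Z$ are i.i.d., and $\EE|Z_1|^4\le C\|B\|_{HS}^4$. The function $\psi'+b$ is even and has mean zero at $\xi$. Hence $\EE Z_1Z_1^T$ is diagonal, with $j$-th entry at most $C|Be_j|^2$. Therefore
$$
\EE\|Z\|^4\le\EE\|ZZ^T\|_{HS}^2\le Cn\|B\|_{HS}^4+Cn^2\sum_j|Be_j|^4=o(d^2).
$$
As $\|W\|\le C\sqrt d$, we conclude that $\Lambda(Y,\psi(Y))-\Lambda(Y,W)\to0$ in probability.

\medskip\noindent\emph{Comparison with a Gaussian model.}
Let $\tilde X,G$ be independent standard Gaussian $d\times n$ matrices, and put $\tilde Y=T\tilde X$ and $\tilde W=sG-bB\tilde X$. The pairs $(Y,W)$ and $(\tilde Y,\tilde W)$ have the same mean and covariance. We claim that
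\begin{equation}\label{univ}
\Lambda(Y,W)-\Lambda(\tilde Y,\tilde W)\to0\quad\mbox{in probability.}
\end{equation}
We use the spectrum universality theorem of Brailovskaya and van Handel \cite{BvH}. Let $\mathcal H$ be an $m\times m$ symmetric matrix equal to its mean plus a sum of independent centered symmetric matrices of norm at most $R$, and let $\tilde{\mathcal H}$ be Gaussian with the same mean and covariance. Put $v^2=\|\EE(\mathcal H-\EE\mathcal H)^2\|$ and $v_*^2=\sup_{|x|=|y|=1}\Var\langle x,\mathcal Hy\rangle$. Then for every $t>0$, with probability at least $1-me^{-t}$, the two spectra are within Hausdorff distance $C(v_*t^{1/2}+R^{1/3}v^{2/3}t^{2/3}+Rt)$.

For fixed $\zeta\in\RR$ we apply this to
$$
\mathcal H(\zeta)=\begin{pmatrix}\zeta I_d&W/\sqrt d&\tau Y/\sqrt d\\W^T/\sqrt d&I_n&0\\\tau Y^T/\sqrt d&0&-I_n\end{pmatrix},
$$
with one summand for each entry of $X$. First replace by zero the entries of $X$ whose modulus exceeds $\log^2d$. With probability tending to one this changes nothing. It keeps the pair $(X_{ji},\psi(X_{ji}))$ centered and alters its covariance by $o(1)$, so under the natural coupling it moves the Gaussian matrix by $o(1)$ in norm. Now $R\le Cd^{-1/2}\log^2d$, $v_*\le Cd^{-1/2}$ and $v\le\sqrt m\,v_*\le C$. Taking $t=2\log d$, we see that the spectra of $\mathcal H(\zeta)$ and $\tilde{\mathcal H}(\zeta)$ are at distance $o(1)$.

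Let $M=(WW^T-\tau^2YY^T)/d$. Block elimination shows that $\mathcal H(\zeta)$ is congruent to $\mathrm{diag}(\zeta I-M,I,-I)$, through a matrix that has bounded norm and bounded inverse. Hence $\dist(0,\spec\mathcal H(\zeta))$ is within a constant factor of $\min\{1,\dist(\zeta,\spec M)\}$. The same holds for the Gaussian counterpart $\tilde M$. Both $M$ and $\tilde M$ have bounded norm, so by letting $\zeta$ range over an arbitrarily fine finite grid we see that their spectra are at distance $o(1)$. This proves (\ref{univ}).

\medskip\noindent\emph{The Gaussian model.}
Let $G'$ be a standard Gaussian $(d-n)\times n$ matrix. Then $\|sG'\|^2/d\to\Lambda_0$. Moreover, since $b^4\alpha>s^4(1-\alpha)$, the theorem of Benaych-Georges and Nadakuditi \cite{BN} gives
\begin{equation}\label{bbp}
\|sG'+M_1\|^2/d\to\frac{(b^2+s^2)(b^2\alpha+s^2(1-\alpha))}{b^2}=\Lambda_1
\end{equation}
for deterministic rank one matrices $M_1$ with $\|M_1\|=(b+o(1))\sqrt n$. (For $s=0$ this is trivial.)

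Suppose first that $A=I$, so that $\tilde Y=\tilde X$ and $\tilde W=sG$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $\tilde X$. It is independent of $G$, so $\|s\Pi G\|^2/d\to\Lambda_0$. Also $\|sG\|\le2\sqrt d$, and the least singular value of $\tilde X$ is $(1-\sqrt\alpha+o(1))\sqrt d$. Split a unit vector $x$ into $\Pi x$ and a remainder of length $a$. This gives
$$
\Lambda(\tilde Y,\tilde W)\le\max_{0\le a\le1}\Big[(\sqrt{\Lambda_0}+2a)^2-\tau^2(1-\sqrt\alpha)^2a^2\Big]+o(1).
$$
The maximum tends to $\Lambda_0$ as $\tau\to\infty$. We fix $\tau$ so that it is smaller than $\frac12(\Lambda_0+\Lambda_1)$. By (\ref{univ}), $\PP(F(X)=0)\to1$.

Now suppose that $T\theta=0$ for a unit vector $\theta$. Choose, as a function of $\tilde X$, a subspace of dimension $d-n$ that contains $\theta$ and is orthogonal to the columns of $\tilde Y$. Let $\Pi$ be the projection onto it. Since $\Pi T\tilde X=0$,
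$$
d\,\Lambda(\tilde Y,\tilde W)\ge\|\Pi\tilde W\|^2=\|s\Pi G+b\Pi\tilde X\|^2 ,
$$
and $\|\Pi\tilde X\|\ge|\tilde X^T\theta|=(1+o(1))\sqrt n$. Condition on $\tilde X$. By rotation invariance, $\EE\|sG'+M'\|$ depends only on the singular values of the fixed matrix $M'$. For diagonal $M'$ it is convex and even in each diagonal entry, so it is non-decreasing in each singular value. We may therefore compare $b\Pi\tilde X$ with a rank one matrix. Gaussian concentration and (\ref{bbp}) give $\Lambda(\tilde Y,\tilde W)\ge\Lambda_1-o(1)$. By the linearization and (\ref{univ}), $\PP(F(Y)=1)\to1$. \qed

\begin{remark}
For the Gaussian measure, projecting onto $\theta^\perp$ is the same as conditioning on $\theta^\perp$. For every other regular law these operations have different thresholds: a random section cannot be detected with vanishing error for any $\alpha<1$. To see this, put $c_\theta=\sqrt{2\pi}\int_{\theta^\perp}\prod_jf(y_j)\,dy$. The proof of (\ref{fine}), with one Fourier variable, gives $c_\theta=1+O(1/d)$ on $\Theta$. Repeat the second moment argument with $t=t'=0$. It bounds the second moment of the truncated likelihood ratio by
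$$
\EE\Big[\one_{\theta,\theta'\in\Theta}\Big(\frac{K(0,0)}{c_\theta c_{\theta'}}\Big)^n\Big]\le C\,\EE(1-\rho^2)^{-n/2}+o(1)=O(1),
$$
so the total variation distance stays bounded away from one.
\end{remark}

\begin{remark}
In Theorem \ref{tv}, regularity cannot be replaced by the assumption $J<\infty$. Let $\phi$ be even, smooth and compactly supported, with $\EE\phi(\xi)^2\le1$. The statistic $d^{-1}\sum_{i,j}\phi(X_{ji})$ has variance at most $\alpha+o(1)$. By Taylor's formula and the law of large numbers, projecting the samples shifts it by $\alpha\,\EE[\frac12\phi''(\xi)-\xi\phi'(\xi)]+o(1)$ in probability. For the two-sided exponential law we have $J=2$, but $f''$ has an atom at the origin, so this shift can be made arbitrarily large. Hence $d_{TV}(P,Q)\to1$ for every $\alpha>0$.
\end{remark}

\begin{thebibliography}{PWBM}
\bibitem[BM]{BM} D. Banerjee and Z. Ma, Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models, preprint, 2018.
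\bibitem[BN]{BN} F. Benaych-Georges and R. R. Nadakuditi, The singular values and vectors of low rank perturbations of large rectangular random matrices, \emph{J. Multivariate Anal.} 111 (2012).
\bibitem[BvH]{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024).
\bibitem[CLL]{CLL} H. W. Chung, J. Lee and J. O. Lee, Asymptotic normality of log likelihood ratio and fundamental limit of the weak detection for spiked Wigner matrices, preprint, 2022.
\bibitem[E]{E} R. Eldan, An efficiency upper bound for inverse covariance estimation, arXiv:1112.0669.
\bibitem[H]{H} P. J. Huber, \emph{Robust Statistics}, Wiley, 1981.
\bibitem[Ja]{Ja} S. Janson, Random regular graphs: asymptotic distributions and contiguity, \emph{Combin. Probab. Comput.} 4 (1995).
\bibitem[JCL]{JCL} J. H. Jung, H. W. Chung and J. O. Lee, Detection of signal in the spiked rectangular models, \emph{Proc. ICML}, 2021.
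\bibitem[LKZ]{LKZ} T. Lesieur, F. Krzakala and L. Zdeborov\'a, MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel, \emph{Proc. Allerton Conference}, 2015.
\bibitem[MOO]{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.} 171 (2010).
\bibitem[OMH]{OMH} A. Onatski, M. J. Moreira and M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, \emph{Ann. Statist.} 41 (2013).
\bibitem[PWBM]{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, \emph{Ann. Statist.} 46 (2018).
\bibitem[RV]{RV} M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, \emph{Int. Math. Res. Not.} (2015).
\bibitem[YBK]{YBK} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, \emph{Probab. Theory Related Fields} 78 (1988).
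\end{thebibliography}

\end{document}
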